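# Minimax Rates for the Regret of Offline Reinforcement Learning Under Single-Policy Margin and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a margin condition can speed up offline reinforcement learning when the data cover only the optimal policy. For general function classes and margin exponent $\alpha=1$, Hu, Kallus, and Uehara obtain regret $n^{-2/3}$ when all policies are covered, but at best $n^{-1/3}$ under single-policy conditions. We show that, in general, neither is the correct single-policy rate. Suppose the behavior policy plays each action with probability at least $1/L$, let $\gamma$ be the discount factor, and set $p=\max\{2,\,1+\log L/\log(1/\gamma)\}$. Up to logarithms, the minimax regret from $n$ transitions is $n^{-(1+\alpha)/(p+\alpha)}$ for finite classes containing $Q^*$. It is $n^{-(2/p+\alpha)/(2+\alpha)}$ for Bellman-complete classes of bounded size. At $\alpha=1$ the latter rate runs from $n^{-2/3}$ to $n^{-1/3}$ as $\gamma$ increases to one. We also find the minimax rates from $n$ whole episodes. There $p$ is smaller, and without completeness the exponent has a new regime for $\alpha<(p-2)/(p-1)$. All lower bounds hold for every algorithm, with two actions and at most four candidate functions.

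## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from records of how a Markov decision process (MDP) behaved under some other policy. Two features of a problem make this easier. One is a *margin*: nearly tied actions are rare, so a rough estimate of $Q^*$ usually identifies the best action. The other is *coverage*: the records contain the states that matter. Coverage of every policy is seldom plausible, so it is important to know what a margin is worth when only the optimal policy is covered.

Hu, Kallus, and Uehara (2021), henceforth HKU, give two bounds for the greedy policy of an estimate with $L_p$-error $\epsilon$. Under all-policy conditions its regret is of order $\epsilon^{p(1+\alpha)/(p+\alpha)}$ (their Theorem 11). Under single-policy conditions it is of order $\epsilon^{p\alpha/(p+\alpha)}$ (their Theorem 13). With $p=2$, $\alpha=1$, and $\epsilon=n^{-1/2}$, these are $n^{-2/3}$ and $n^{-1/3}$, on opposite sides of the usual $n^{-1/2}$. Their analysis leaves open whether the loss is necessary and which $\epsilon$ is attainable.

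In this paper we find the minimax regret exponent under single-policy conditions, for every margin exponent, discount factor, and level of action overlap. The optimal regret is the product of two factors: the chance of leaving the optimal path, and the cost of acting in poorly covered states afterwards. We bound each factor from above and construct MDPs on which both bounds are attained together.

### 1.1 Set Up

The MDP has a state space $\mathcal S$, a finite action space $\mathcal A$, random rewards in $[-1,1]$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A policy $\pi$ has state-transition kernel $P_\pi$, value $V^\pi=\mathbb E^\pi\sum_t\gamma^tr_t$, and occupancy $d^\pi=(1-\gamma)\sum_t\gamma^t\mu P_\pi^t$.

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_af(s,a)$ and $\mathcal Tf(s,a)=\mathbb E[r+\gamma V_f(s')\mid s,a]$. Let $\pi_f$ be the greedy policy under a fixed tie-breaking rule. The fixed point of $\mathcal T$ is $Q^*$, and we write $\pi^*=\pi_{Q^*}$, $V^*(s)=V_{Q^*}(s)$, and $V^*=V^{\pi^*}$. The margin and the error of $f$ at $s$ are
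$$\Delta(s)=V^*(s)-\max_{a\ne\pi^*(s)}Q^*(s,a),\qquad D_f(s)=\max_a|f(s,a)-Q^*(s,a)|.$$

**Notation.** We write $\|g\|_{p,\nu}$ for the $L_p(\nu)$ norm. The relation $a\lessapprox b$ means $a\le c(\log n)^cb$, where $c$ depends only on $\gamma$ and on the parameters $L,C,\alpha,\delta_0$ below. Throughout, $n\ge3$ and $T=\lceil\log n/\log(1/\gamma)\rceil$.

### 1.2 The Learning Problem

The data come from a behavior policy $\pi_b$ in one of two forms.

- **Transition data**, as in HKU, are $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^{\pi_b}\times\pi_b$. Here we set $\Lambda=L/\gamma$.
- **Episodic data** are $n$ independent trajectories of $\pi_b$ started from $\mu$, with $\pi_b$ known. Here we set $\Lambda=L$.

In both cases the rates are governed by
$$p=\max\Big\{2,\ \frac{\log\Lambda}{\log(1/\gamma)}\Big\}.$$
The learner knows $\gamma$, $L$, and a finite class $\mathcal F$ of functions bounded in absolute value by $H$. The following assumptions hold throughout.

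**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Action overlap).** $\pi_b(a\mid s)\ge1/L$ for all $s,a$, where $L\ge2$.

**Assumption 3 (Single-policy coverage).** $d^{\pi^*}\le C\,d^{\pi_b}$.

**Assumption 4 (Single-policy margin).** For some $\alpha\in[0,\infty)$ and $\delta_0>0$, we have $d^{\pi^*}(\Delta\le\delta)\le(\delta/\delta_0)^\alpha$ for all $\delta>0$.

Assumptions 2 and 3 imply HKU's single-policy concentrability with coefficient $CL$. Assumption 4 implies their single-policy margin condition, which exempts exact ties. We count ties because a tied action can lead out of the covered region just as a nearly tied one can. Our lower bounds therefore apply in their setting.

We call $\mathcal F$ *complete* if $\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$. We call a rate $n^{-e}$ *unimprovable* if there is $c=c(\gamma,L,\alpha)>0$ such that, for every $n$ and every learner, some instance has
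$$\mathbb E[V^*-V^{\hat\pi}]\ge c\,n^{-e}.$$
The instance must satisfy Assumptions 1–4 with $|\mathcal A|=2$, $|\mathcal F|\le4$, $C=32H/\gamma^3$, and $\delta_0=\gamma/4$. The learner may know $\mu$ and $\pi_b$ and may output a randomized, history-dependent policy.

### 1.3 Why a Small Gap Can Be Expensive

We describe the hard instances informally. A decision with a small gap is reached with discounted probability $m$. Both actions lead into long corridors. The wrong corridor ends at a second decision that the optimal policy never faces, so the data need not cover it.

A data point reaches the end of a corridor of length $K$ with probability about $m\Lambda^{-K}$. If this is below $1/n$, the second decision must be guessed, at a discounted cost of about $m\gamma^K$. When $\Lambda=\gamma^{-p}$, the worst choice of $K$ gives regret $m^{1-1/p}n^{-1/p}$. The remaining question is how large $m$ can be while the first decision stays unresolved. The answer depends on completeness and on the form of the data.

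## 2 Rates for $Q$-Greedy Policies

For a deterministic policy $\pi$, let $\tau$ be the first time at which $\pi(s_t)\ne\pi^*(s_t)$. Define the *exit mass* $m(\pi)=\mathbb E^\pi[\gamma^\tau]$, with $\gamma^\infty=0$. The next condition limits how quickly coverage deteriorates after an exit.

**Condition 1 (Coverage decay).** A state distribution $\nu$ and a number $B$ satisfy $d^{\pi^*}P_\pi^k\le B\gamma^{-pk}\nu$ for all policies $\pi$ and all $0\le k\le T$.

**Theorem 1.** *Under Condition 1, every bounded $f$ satisfies*
$$V^*-V^{\pi_f}\le 2T(HB)^{1/p}\,m(\pi_f)^{1-1/p}\,\|D_f\|_{p,\nu}+2H^2/n.$$

Condition 1 follows from our assumptions. Set $\beta=\gamma$ for transition data and $\beta=\gamma^{1/T}$ for episodic data. From now on, let
$$\nu=(1-\beta)\sum_{t\ge0}\beta^t\mu P_{\pi_b}^t.$$
Either form of data supplies $n$ independent transitions from $\nu\times\pi_b$. With episodes, we take one transition from each at an independent geometric time. Using $\beta\ge\gamma$ and $1-\gamma\le T(1-\beta)$, we have
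$$\nu P_{\pi_b}\le\nu/\beta,\qquad P_\pi\le LP_{\pi_b},\qquad L/\beta\le\gamma^{-p-1/T},\qquad d^{\pi^*}\le CT\nu.\tag{1}$$
Hence Condition 1 holds with $B=CT/\gamma$.

**Corollary 2.** *Every bounded $f$ satisfies*
$$V^*-V^{\pi_f}\lessapprox\|D_f\|_{p,\nu}^{\,p(1+\alpha)/(p+\alpha)}+1/n.$$

For our value of $p$, single-policy conditions thus give the exponent that HKU obtain from all-policy conditions. The price is that $Q^*$ must be estimated in $L_p$ rather than $L_2$.

## 3 Minimax Rates Under Realizability

We use the objective of modified Bellman residual minimization, with powers of differences between candidates as discriminators. Let
$$\varepsilon=\frac{\log(4n|\mathcal F|^2)}n,\qquad q=p+\frac2T,\qquad \zeta=\frac{1-\gamma^{1/(qT)}}4.$$
For $f\in\mathcal F$, let $Y_f=(f(s,a)-r-\gamma V_f(s'))/(2H)$. Let $\mathcal W_f$ consist of the functions $h$ and $\operatorname{sign}(h)|h|^{q-1}$, for all $h=(f-g)/(2H)$ with $g\in\mathcal F$. Writing $\mathbb E_n$ for the average over the $n$ transitions, define
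$$\hat{\mathcal F}=\Big\{f\in\mathcal F:\ \max_{w\in\mathcal W_f}\mathbb E_n\big[w(s,a)Y_f-\zeta w(s,a)^2\big]\le4\varepsilon/\zeta\Big\}.$$
If this set is empty, we replace it by $\mathcal F$.

**Lemma 3.** *With probability at least $1-1/n$, we have $Q^*\in\hat{\mathcal F}$, and every $f\in\hat{\mathcal F}$ satisfies $\|D_f\|_{p,\nu}^p\lessapprox\varepsilon$. If $\mathcal F$ is complete, then on the same event every $f\in\hat{\mathcal F}$ also satisfies $\|f-\mathcal Tf\|_{2,\nu\times\pi_b}^2\lessapprox\varepsilon$.*

**Theorem 4.** *With transition data, the greedy policy $\hat\pi$ of any element of $\hat{\mathcal F}$ satisfies*
$$\mathbb E[V^*-V^{\hat\pi}]\lessapprox\varepsilon^{(1+\alpha)/(p+\alpha)}.$$
*The rate $n^{-(1+\alpha)/(p+\alpha)}$ is unimprovable.*

The method needs no knowledge of $\alpha$, $\delta_0$, $C$, or $\pi_b$. The exponent exceeds $1/2$ exactly when $\alpha>p-2$. The margin exponent needed for a fast rate therefore grows linearly with the horizon $H$.

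## 4 Minimax Rates Under Completeness

Completeness lets the learner reduce the exit mass, but it does not reduce the cost of an exit. Define $\underline f(s,a)=\min_{g\in\hat{\mathcal F}}g(s,a)$.

**Theorem 5.** *With either form of data, if $\mathcal F$ is complete, then $\hat\pi=\pi_{\underline f}$ satisfies*
$$\mathbb E[V^*-V^{\hat\pi}]\lessapprox(|\mathcal F|\,\varepsilon)^{(2/p+\alpha)/(2+\alpha)}.$$
*The rate $n^{-(2/p+\alpha)/(2+\alpha)}$ is unimprovable over instances with complete $\mathcal F$.*

At $p=2$ the exponent is HKU's all-policy exponent $(1+\alpha)/(2+\alpha)$. As $\gamma\to1$ it decreases to their single-policy exponent $\alpha/(2+\alpha)$. Their single-policy exponent can thus be improved for every fixed $\gamma$ and $L$, but not uniformly in $\gamma$.

Because of the factor $|\mathcal F|$, Theorem 5 determines the exponent only for classes of size $n^{o(1)}$. Theorems 4 and 6 depend on $\mathcal F$ only through $\log|\mathcal F|$.

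## 5 Extension to Episodic Data

Episodes let us follow a candidate policy from the initial state by importance weighting. Define
$$\chi=\frac{p-2}{p^2-2},\qquad\rho=\frac{2p-3}{p^2-2},\qquad\alpha_p=\frac{p-2}{p-1}.$$
Let $k$ be the smallest nonnegative integer with $\gamma^k\le\varepsilon^\chi$. Let $W^f_t=\prod_{j<t}\mathbb I\{a_j=\pi_f(s_j)\}/\pi_b(a_j\mid s_j)$. Averaging now over episodes, set
$$\hat R(f,g)=\mathbb E_n\Big[\sum_{t<k}\gamma^tW^f_{t+1}r_t+\gamma^kW_k^fV_g(s_k)\Big],\qquad\hat f\in\arg\max_{f\in\hat{\mathcal F}}\min_{g\in\hat{\mathcal F}}\hat R(f,g).$$

**Theorem 6.** *With episodic data, $\hat\pi=\pi_{\hat f}$ satisfies $\mathbb E[V^*-V^{\hat\pi}]\lessapprox\varepsilon^e$, where*
$$e=\begin{cases}\dfrac1p+\dfrac{p-1}p\cdot\dfrac{\alpha\rho}{1+\alpha},&\alpha<\alpha_p,\\[2ex]\dfrac{1+\alpha}{p+\alpha},&\alpha\ge\alpha_p.\end{cases}$$
*The rate $n^{-e}$ is unimprovable.*

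The two expressions agree at $\alpha_p$. For $0<\alpha<\alpha_p$ the first is strictly larger, so the optimal rate is faster than the one obtained by exponentiating the $L_p$ rate of Lemma 3.

Since $\alpha_p<1$, the minimax exponents at $\alpha=1$ are simple. The last two columns below use $\gamma=0.9$ and $L=2$.

| Class | Exponent | Exceeds $1/2$ iff | Transitions | Episodes |
|---|---|---|---|---|
| Complete, bounded size | $\frac13+\frac2{3p}$ | $\gamma^4\Lambda<1$ | 0.42 | 0.43 |
| Realizable | $\frac2{p+1}$ | $\gamma^3\Lambda<1$ | 0.23 | 0.26 |

The slowdown is due to coverage rather than to the single-policy form of the margin. If Assumption 4 is imposed on the occupancy of *every* policy, all our lower bounds survive up to a factor $\log n$ (see the end of Section 7.4).

## 6 Related Literature

**Margins and gaps.** The margin condition comes from classification (Mammen and Tsybakov, 1999), and our lower bound at $p=2$ is the standard two-point argument from that literature. Wang, Cui, and Du (2022) give gap-dependent bounds for tabular offline RL. With general function classes and partial coverage, Chen and Jiang (2022) use a hard gap and a realizable density ratio. Uehara et al. (2023) use a soft margin and a realizable Lagrange multiplier. Their $L_2$ rate of $n^{-1/4}$, inserted in HKU's Theorem 13, gives regret $n^{-\alpha/(4+2\alpha)}$. These two papers do not need our Assumption 2, and we do not need a second function class.

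**Lower bounds.** The closest work is Liu, Snyder, and Wei (2026). They show that regret $\epsilon$ can require order $1/(\epsilon\Delta^2)$ samples when the gap is $\Delta$, despite completeness and single-policy coverage. They also give a finite-horizon version for trajectories. The idea of a near-tie followed by an unseen decision is theirs. Setting $\epsilon=\Delta^\alpha$ in their bound already suggests the limiting exponent $\alpha/(2+\alpha)$. Hiding state types among many copies, and masking relevant states with irrelevant ones, comes from Foster et al. (2022) and Jia et al. (2024). Our contribution is the exact dependence on margin, discount, and overlap, with matching upper bounds. To our knowledge, these exponents are new for $\alpha>0$ and $2<p<\infty$. Exponents that trade overlap against forgetting also arise in off-policy evaluation for partially observed MDPs (Hu and Wager, 2023).

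**Estimation and pessimism.** The objective in Section 3 goes back to Antos, Szepesvári, and Munos (2008) and Chen and Jiang (2019). Tests built from pairs of candidates appear in Xie and Jiang (2021) and Zanette and Wainwright (2022). The $L_2$ case of the contraction behind Lemma 3 is closely related to the stability condition of Melo, Meyn, and Ribeiro (2008). We also use pointwise pessimism (Jin, Yang, and Wang, 2021), pessimism over a confidence set (Xie et al., 2021), and truncated importance weighting with a terminal value estimate (Thomas and Brunskill, 2016). Coupling two policies until their first disagreement is familiar from imitation learning (Ross and Bagnell, 2010).

## 7 Proofs

We use two standard facts. First, telescoping shows that for any policy and any $k\le\infty$,
$$V^*-\mathbb E^\pi\Big[\sum_{t<k}\gamma^tr_t+\gamma^kV^*(s_k)\Big]=\mathbb E^\pi\sum_{t<k}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).\tag{2}$$
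The second is Bernstein's inequality. If $|Z-\mathbb EZ|\le b$, then with probability at least $1-2e^{-n\varepsilon}$,
$$|\mathbb E_nZ-\mathbb EZ|\le\sqrt{2\varepsilon\,\mathbb EZ^2}+b\varepsilon/3.$$
Regret is at most $2H$. In the upper bounds we may therefore assume $\varepsilon\le1$ and ignore events of probability $O(1/n)$.

### 7.1 Proofs for Section 2

*Proof of Theorem 1.* Let $\pi=\pi_f$, and define the measure $\xi(S)=\mathbb E^\pi[\gamma^\tau\mathbb I\{\tau<\infty,s_\tau\in S\}]$. Its total mass is $m=m(\pi)$. The path up to $s_\tau$ has the same law under $\pi$ and $\pi^*$, so $\xi\le Hd^{\pi^*}$.

The terms of (2) vanish before time $\tau$. The Markov property then gives
$$V^*-V^\pi=\sum_{k\ge0}\gamma^k\int\big(V^*(s)-Q^*(s,\pi(s))\big)\,d(\xi P_\pi^k)(s).$$
The integrand is at most $\min\{2D_f,2H\}$. The terms with $k\ge T$ thus sum to at most $2H^2\gamma^T\le2H^2/n$. For $k<T$, the measure $\xi P_\pi^k$ has mass $m$ and is at most $HB\gamma^{-pk}\nu$. By Hölder's inequality, the $k$th term is at most
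$$2\gamma^km^{1-1/p}(HB\gamma^{-pk})^{1/p}\|D_f\|_{p,\nu}.$$
The powers of $\gamma$ cancel, and we sum over $k<T$. ∎

*Proof of Corollary 2.* Suppose a function $G\ge0$ satisfies $\Delta\le G$ wherever $\pi\ne\pi^*$. The measure $\xi$ is carried by that set. By Assumption 4 and Markov's inequality, for all $\delta>0$ and $j\ge1$,
$$m(\pi)\le H(\delta/\delta_0)^\alpha+H\delta^{-j}\|G\|^j_{j,d^{\pi^*}}.\tag{3}$$
Take $G=2D_f$ and $j=p$, use $d^{\pi^*}\le CT\nu$, and optimize over $\delta$. This gives $m(\pi_f)\lessapprox\|D_f\|_{p,\nu}^{p\alpha/(p+\alpha)}$. Now apply Theorem 1. ∎

### 7.2 Proofs of the Upper Bounds in Sections 3–5

*Proof of Lemma 3.* Expectations and norms in this proof refer to a transition from $\nu\times\pi_b$.

**Concentration.** For $w\in\mathcal W_f$, the variable $Z=wY_f-\zeta w^2$ satisfies $|Z|\le2|w|\le2$. There are at most $2|\mathcal F|^2$ pairs $(f,w)$. With probability at least $1-1/n$, all of them satisfy
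$$|\mathbb E_nZ-\mathbb EZ|\le\sqrt{8\varepsilon\,\mathbb Ew^2}+4\varepsilon/3\le\zeta\,\mathbb Ew^2+4\varepsilon/\zeta.$$
For $f=Q^*$ we have $\mathbb EZ=-\zeta\,\mathbb Ew^2$, so $Q^*\in\hat{\mathcal F}$. For every $f\in\hat{\mathcal F}$ and $w\in\mathcal W_f$, we obtain
$$\mathbb E[w(f-\mathcal Tf)]/(2H)\le2\zeta\,\mathbb Ew^2+8\varepsilon/\zeta.\tag{4}$$

**Contraction.** By Jensen's inequality, (1), and Assumption 2,
$$\mathbb E|\mathcal Tf-Q^*|^q\le\gamma^q\,\mathbb ED_f(s')^q\le\gamma^q(L/\beta)\,\mathbb E|f-Q^*|^q\le\gamma^{1/T}\,\mathbb E|f-Q^*|^q.$$
That is, $\|\mathcal Tf-Q^*\|_q\le(1-4\zeta)\|f-Q^*\|_q$.

**Choosing the discriminator.** Let $h=(f-Q^*)/(2H)$ and $w=\operatorname{sign}(h)|h|^{q-1}$. Write $f-\mathcal Tf=(f-Q^*)-(\mathcal Tf-Q^*)$. By Hölder's inequality and the contraction, the left side of (4) is at least $4\zeta\,\mathbb E|h|^q$. Also $\mathbb Ew^2\le\mathbb E|h|^q$, because $|h|\le1$ and $q\ge2$. Therefore $\mathbb E|h|^q\le4\varepsilon/\zeta^2$.

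Considering separately $|h|\ge\gamma^T$ and $|h|<\gamma^T$ gives $|h|^p\le\gamma^{-2}|h|^q+1/n$. Since $\zeta\ge(1-\gamma)/(4qT)$,
$$\|D_f\|_{p,\nu}^p\le L(2H)^p\,\mathbb E|h|^p\lessapprox\varepsilon.$$
If $\mathcal F$ is complete, we may also take $w=(f-\mathcal Tf)/(2H)$ in (4). As $\zeta\le1/4$, this gives $\mathbb Ew^2\le16\varepsilon/\zeta$. ∎

We work on the event of Lemma 3 for the rest of this subsection. Lemma 3 and Corollary 2 give the upper bound in Theorem 4, and the one in Theorem 6 for $\alpha\ge\alpha_p$.

*Proof of the upper bound in Theorem 5.* For $g\in\hat{\mathcal F}$, define
$$U_g(s)=\big(V^*(s)-g(s,\pi^*(s))\big)_+,\qquad b_g(s)=|g-\mathcal Tg|(s,\pi^*(s)).$$
Since $V^*(s)-V_g(s)\le U_g(s)$, the Bellman equation gives $U_g\le b_g+\gamma P_{\pi^*}U_g$. Since $d^{\pi^*}P_{\pi^*}\le d^{\pi^*}/\gamma$, Jensen's inequality shows that $\gamma P_{\pi^*}$ has norm at most $\sqrt\gamma$ on $L_2(d^{\pi^*})$. By (1), Assumption 2, and Lemma 3,
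$$\|U_g\|_{2,d^{\pi^*}}^2\le(1-\sqrt\gamma)^{-2}\|b_g\|_{2,d^{\pi^*}}^2\lessapprox\varepsilon.$$

Let $G=\max_{g\in\hat{\mathcal F}}U_g$. Because $Q^*\in\hat{\mathcal F}$,
$$Q^*(s,\hat\pi(s))\ge\underline f(s,\hat\pi(s))\ge\underline f(s,\pi^*(s))\ge V^*(s)-G(s).$$
Thus (3) applies with $j=2$ and $\|G\|^2_{2,d^{\pi^*}}\lessapprox|\mathcal F|\varepsilon$. It gives $m(\hat\pi)\lessapprox(|\mathcal F|\varepsilon)^{\alpha/(2+\alpha)}$. Moreover,
$$\|D_{\underline f}\|_{p,\nu}^p\le\sum_{g\in\hat{\mathcal F}}\|D_g\|_{p,\nu}^p\lessapprox|\mathcal F|\varepsilon.$$
Theorem 1 now gives the exponent $\frac1p+\frac{p-1}p\cdot\frac\alpha{2+\alpha}=\frac{2/p+\alpha}{2+\alpha}$. ∎

*Proof of the upper bound in Theorem 6 for $\alpha<\alpha_p$.* Direct calculation gives
$$\tfrac12+\chi\big(1-\tfrac p2\big)=\tfrac1p+\chi\big(1-\tfrac1p\big)=\rho,\qquad p\chi\le1.\tag{5}$$
Also $k\le T$ and $\gamma\varepsilon^\chi\le\gamma^k\le\varepsilon^\chi$. The mean of $\hat R(f,g)$ is
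$$R(f,g)=\mathbb E^{\pi_f}\Big[\sum_{t<k}\gamma^tr_t+\gamma^kV_g(s_k)\Big].$$

**Sampling error.** We have $\mathbb EW_t^f=1$ and $0\le W^f_t\le L^t\le\gamma^{-pt}$, so $\mathbb E(W_t^f)^2\le\gamma^{-pt}$. The variable averaged in $\hat R$ therefore has $L_2$ norm $\lessapprox\gamma^{k(1-p/2)}$ and absolute value $\lessapprox\gamma^{k(1-p)}$. By Bernstein's inequality and (5), with probability at least $1-1/n$,
$$\max_{f,g\in\mathcal F}|\hat R(f,g)-R(f,g)|\lessapprox\gamma^k\Big(\sqrt{\gamma^{-pk}\varepsilon}+\gamma^{-pk}\varepsilon\Big)\lessapprox\varepsilon^\rho.$$

**Terminal error.** We have $\mu P_{\pi^*}^k\le H\gamma^{-k}d^{\pi^*}\le HCT\gamma^{-k}\nu$. For every $g\in\hat{\mathcal F}$, Lemma 3 and (5) then give
$$|R(Q^*,g)-V^*|\le\gamma^k\,\mathbb E^{\pi^*}D_g(s_k)\lessapprox\gamma^{k(1-1/p)}\varepsilon^{1/p}\le\varepsilon^\rho.$$

**Exit mass.** The definition of $\hat f$ implies $\hat R(\hat f,Q^*)\ge\min_{g\in\hat{\mathcal F}}\hat R(Q^*,g)$. The last two displays yield $V^*-R(\hat f,Q^*)\lessapprox\varepsilon^\rho$. By (2),
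$$\mathbb E^{\hat\pi}\big[\gamma^\tau\Delta(s_\tau)\mathbb I\{\tau<k\}\big]\lessapprox\varepsilon^\rho.$$
Split the exits into those with $\tau\ge k$, those with $\Delta(s_\tau)\le\delta$, and the rest. This gives
$$m(\hat\pi)\lessapprox\varepsilon^\chi+\delta^\alpha+\varepsilon^\rho/\delta.$$
Take $\delta=\varepsilon^{\rho/(1+\alpha)}$. For $\alpha<\alpha_p$ we have $\alpha\rho/(1+\alpha)<\chi$, so $m(\hat\pi)\lessapprox\varepsilon^{\alpha\rho/(1+\alpha)}$. Theorem 1 and Lemma 3 finish the proof. ∎

### 7.3 The Hard Instances

Assume $p>2$, so that $\Lambda=\gamma^{-p}$. In this subsection, constants in $O(\cdot)$ depend only on $\gamma$ and $L$.

**Proposition 7.** *There is $A=A(\gamma,L)\ge1$ with the following property. Let $\kappa=\log(An)/\log(1/\gamma)$. Let $I,J,K,M$ be positive integers with*
$$K\ge J+2,\qquad I\ge\alpha(J+M),\qquad I+pK\ge\kappa.$$
*Suppose one of the following holds.*

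- *(C) $I+2M\ge\kappa$.*
- *(R) $I+J+pM\ge\kappa$ and, if the data are episodic, also $p(I+J)+2M\ge\kappa$.*

*Then every learner has expected regret at least $\gamma^{I+K+1}/64$ on some instance of the kind required in Section 1.2. In case (C), the class $\mathcal F$ is complete.*

*Proof.* The instances depend on two bits $\theta,b\in\{0,1\}$. Let $u=\gamma^M/8$. Let $\sigma_i=1$ if $i=\theta$ and $\sigma_i=-1$ otherwise.

**Positions and types.** The *positions* are:

- a root $x_0$, where every trajectory starts;
- a trunk $x_1,\dots,x_I$, whose last position $x_I$ is the *fork*;
- two branches $y_{i,1},\dots,y_{i,K}$, for $i\in\{0,1\}$;
- a *trap*, and an absorbing position $\perp$.

The depth of $x_k$ is $k$, and the depth of $y_{i,k}$ is $I+k$. Case (R) adds further positions below.

The root and $\perp$ are single states. Every other position consists of $3N$ states, partitioned into three blocks of size $N$ whose *types* are $0$, $1$, and $\star$. Types $0$ and $1$ are *regular*, and $\star$ is the *decoy* type. Moving to a position with a given type means moving to a uniformly random state of that block. The type is set on leaving the root and is preserved afterwards. The learner knows the position of each state but not the partitions.

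**Dynamics.** Except at the fork and the trap, we call action $1$ *go* and action $0$ *stop*. The behavior policy plays action $1$ with probability $1/L$ everywhere. By default, go pays $0$ and advances one position, while stop pays $-1$ and moves to $\perp$. At $\perp$ the actions pay these amounts and stay in place. The exceptions are as follows.

1. At the root, go moves to $x_1$ with type $\theta$ with probability $1/2$, and otherwise to $\perp$.
2. At the root, stop pays $-1$. With probability $1/(2(L-1))$ it moves to $x_1$ as a decoy. With probability $1/2$ it *scatters*. Otherwise it moves to $\perp$.
3. Scattering picks a trunk or branch position with probability proportional to $\gamma^{\text{depth}}$. The type is $\star$ with probability $1/2$. Otherwise it is $\theta$ on the trunk and $i$ on branch $i$.
4. At the fork, action $i$ moves to $y_{i,1}$.
5. At $y_{i,K}$, go moves type $1-i$ to the trap and the other types to $\perp$.
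6. At the trap, action $b$ pays $0$ and the other action pays $-1$. Both move to $\perp$.

The two cases differ in how branch $\theta$ is made better.

*Case (C).* At the fork, action $i$ pays $\pm\frac12$ with probabilities $\frac12\pm\sigma_iu$.

*Case (R).* Both actions at the fork pay $0$. We split $y_{i,J+1}$ into two positions $y_i^+$ and $y_i^-$ of the same depth. At these, go pays $+\frac12$ and $-\frac12$ respectively and advances to $y_{i,J+2}$. We also add a *tail* $z_{i,0},\dots,z_{i,M}$, which scattering never targets. At its end $z_{i,M}$, go pays $\sigma_i/2$ and moves to $\perp$. At the *mixer* $y_{i,J}$, go moves with the following probabilities.

| Type | to $y_i^+$ | to $y_i^-$ | to $z_{i,0}$ |
|---|---|---|---|
| regular | $\frac12+\sigma_iu$ | $\frac12-\sigma_iu$ | $0$ |
| decoy | $\frac14-\sigma_iu$ | $\frac14+\sigma_iu$ | $\frac12$ |

The average of the two rows does not depend on $\theta$.

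**Realizability and completeness.** The optimal value is $0$ at both $\perp$ and the trap. In case (R), we have $V^*(y_i^\pm)=\pm\frac12$ and $V^*(z_{i,0})=4\sigma_iu$. Both rows of the table therefore have expected next value $\sigma_iu$.

Backward induction now shows that $Q^*$ depends on the state only through its position, and that $|V^*(s)|\le\frac12$. Wherever go and stop are the options, go is better by at least $\frac12$. At the fork,
$$Q^*(x_I,i)=\sigma_iu\ \text{ in case (C)},\qquad Q^*(x_I,i)=\gamma^{J+1}\sigma_iu\ \text{ in case (R)}.$$
Thus $Q^*$ is a function $f_{\theta,b}$ that does not depend on the partitions. Let $\mathcal F$ consist of these four functions. In case (C) all four have the same $V_f$. Hence $\mathcal Tf=Q^*$ for each of them, and $\mathcal F$ is complete.

**Margin.** We have $\Delta\ge\frac12\ge\delta_0$ except at the fork, where $\Delta\ge\gamma^{J+M}\delta_0$. The fork has $d^{\pi^*}$-mass at most $\gamma^I\le\gamma^{\alpha(J+M)}$. So Assumption 4 holds.

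**Coverage.** Apart from the root and $\perp$, the policy $\pi^*$ visits only blocks of type $\theta$ on the trunk and on branch $\theta$. Such a block at depth $k$ has $d^{\pi^*}$-mass at most $(1-\gamma)\gamma^k$.

There are at most four scatter targets per depth, so the normalizing constant in rule 3 lies in $[\gamma,4\gamma H]$. Hence $\pi_b$ is in the same block at time $1$ with probability at least $\gamma^k/(32\gamma H)$. Both occupancies are uniform within blocks, so their ratio there is at most $32H$. The ratio is $1$ at the root. Finally, $\pi_b$ is at $\perp$ by time $3$ with probability at least $\frac12$, so $d^{\pi_b}(\perp)\ge\gamma^3/2$. Assumption 3 thus holds with $C=32H/\gamma^3$.

**Hiding the types.** Draw $\theta$, $b$, and all the partitions independently and uniformly. By (2), the average regret is the expected discounted sum of gaps along one *test* trajectory of the learned policy. This sum is bounded uniformly in $N$.

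Transition data can be generated by cutting one transition from each of $n$ trajectories at an independent geometric time. In either model there are thus $n+1$ trajectories, and each enters any position other than $\perp$ at most once. For each position, trajectory, and type, draw in advance the state to be used upon entry. The experiment depends on the partitions only through this array.

Compare the array with one whose entries are independent and uniform over all $3N$ states of their positions. Under either law, the $3(n+1)$ entries at a position are distinct with probability at least $1-9(n+1)^2/N$. Given that they are distinct, they form a uniformly random tuple of distinct states under either law, by symmetry. The total variation distance between the two arrays therefore tends to $0$ as $N\to\infty$.

Under the second law, the identity of a state within its position is independent noise, which the learner could generate itself. It is thus enough to prove average regret at least $\gamma^{I+K+1}/32$ for learners that observe only positions, actions, and rewards, and then take $N$ large.

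**Rarely seen positions.** The probability that $s_1$ has depth $k$ is $O(\gamma^k)$. Each later advance, except the one from the fork, requires go and so has probability at most $1/L$. For transition data, each step also costs a factor $\gamma$ in $d^{\pi_b}$. A given position of depth $d$ therefore appears in a given data point with probability
$$O\Big(\sum_{k\le d}\gamma^k\Lambda^{-(d-k)}\Big)=O(\gamma^d).\tag{6}$$
By rules 3 and 5, the trap can be reached only through the fork. It appears in a data point with probability $O(\gamma^{I+pK})$. In case (R), a tail end can be reached only through a mixer, and it appears with probability $O(\gamma^{I+J+pM})$.

Define *censored* data by redirecting moves into the trap to $\perp$ and setting the go rewards at tail ends to zero. By the hypotheses and $\gamma^\kappa=1/(An)$, the true and censored data sets can be coupled to agree with probability $1-O(1/A)$. The law $\bar P_\theta$ of one censored data point does not depend on $b$.

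**Information about $\theta$.** Since $u\le\frac18$, changing $\theta$ changes the fork reward in case (C), and each row of the table in case (R), by $O(u^2)$ in Kullback–Leibler divergence. There are three situations.

- *Case (C).* Only the fork reward depends on $\theta$. By (6), $\mathrm{KL}(\bar P_0\|\bar P_1)=O(\gamma^{I+2M})$.
- *Case (R), transition data.* Under $\pi_b$, rule 1 sends regular mass $1/(2L)$ to $x_1$, and the first move of rule 2 sends the same decoy mass there. Scattering is also balanced. At every time, each mixer is therefore occupied by a regular state and by a decoy with equal probability. The rows of the table are averaged, and $\bar P_0=\bar P_1$.
- *Case (R), episodic data.* The position of $s_1$ has a law that does not depend on $\theta$. An episode that reaches a mixer with $s_1$ not at $x_1$ was scattered. Given its observed past, it is equally likely to be regular or a decoy. So episodes with $s_1$ not at $x_1$ have the same law for both values of $\theta$. An episode with $s_1$ at $x_1$ reaches a mixer with probability $O(L^{-(I+J)})$. Revealing whether it is a decoy can only increase the divergence. Hence $\mathrm{KL}(\bar P_0\|\bar P_1)=O(\gamma^{p(I+J)+2M})$.

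In each situation $n\,\mathrm{KL}(\bar P_0\|\bar P_1)=O(1/A)$. By Pinsker's inequality, we can choose $A$ so that the laws of the true data under the four values of $(\theta,b)$ are within total variation distance $1/16$ of one another.

**The regret.** Let $E$ be the event that the test trajectory plays an action with gap at least $\frac12$ by time $I+K+1$. Suppose first that the data are drawn under $(0,0)$, independently of the pair $(\theta,b)$ that governs the test trajectory.

Modify the learned policy to play go whenever it would stop. The modified policy enters the trunk with probability $\frac12$, and its type is then $\theta$. It has seen nothing that depends on $\theta$ when it reaches the fork, so it takes branch $1-\theta$ with probability $\frac12$. It then reaches the trap at time $I+K+1$. It has seen nothing that depends on $b$, so it errs there with probability $\frac12$.

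On this event of probability $\frac18$, the original policy either stopped earlier or made the same error, and so $E$ occurs. With the true data, $\mathbb P(E)\ge\frac18-\frac1{16}=\frac1{16}$. By (2), the average regret is at least $\gamma^{I+K+1}/32$. ∎

### 7.4 Proofs of the Lower Bounds in Sections 3–5

**The case $p>2$.** Choose $\bar M$ and $\bar J$ from the following table, and set $\bar I=\alpha(\bar J+\bar M)$ and $\bar K=(1-\bar I)/p$.

| Result | Case | $\bar M$ | $\bar J$ | $\bar I$ |
|---|---|---|---|---|
| Theorem 5 | (C) | $\frac1{2+\alpha}$ | $0$ | $\frac\alpha{2+\alpha}$ |
| Theorem 4; Theorem 6, $\alpha\ge\alpha_p$ | (R) | $\frac1{p+\alpha}$ | $0$ | $\frac\alpha{p+\alpha}$ |
| Theorem 6, $\alpha<\alpha_p$ | (R) | $\frac{p-1}{p^2-2}$ | $\frac\rho{1+\alpha}-\bar M$ | $\frac{\alpha\rho}{1+\alpha}$ |

- In the first row, $\bar I+2\bar M=1$.
- In the second row, $\bar I+p\bar M=1$. Also $p\bar I+2\bar M\ge1$ exactly when $\alpha\ge\alpha_p$.
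- In the third row, $\bar J>0$ because $\alpha<\alpha_p$. Also $\bar I+\bar J=\chi$ and $\chi+p\bar M=p\chi+2\bar M=1$.

In every row $\bar I+p\bar J\le1$, so $\bar J\le\bar K$. Proposition 7 therefore applies with
$$M=\lceil\bar M\kappa\rceil,\quad J=\lceil\bar J\kappa\rceil+1,\quad I=\lceil\alpha(J+M)\rceil+1,\quad K=\lceil\bar K\kappa\rceil+3.$$
It gives regret at least a constant times $n^{-(\bar I+\bar K)}$. The exponent $\bar I+\bar K=\frac1p+\frac{p-1}p\bar I$ is the one claimed in each theorem.

**The case $p=2$.** All the exponents equal $(1+\alpha)/(2+\alpha)$. Use two states: $\perp$, and a fork with the rewards of case (C) from which both actions lead to $\perp$. Let $u=(An)^{-1/(2+\alpha)}$ for a large constant $A$. Start at the fork with probability $u^\alpha$ and otherwise at $\perp$.

The occupancy does not depend on the policy, and the fork has gap $2u$, so Assumptions 3 and 4 hold. The two candidates for $Q^*$ have the same $V_f$ and so form a complete class. The divergence between the two data laws is $O(nu^{2+\alpha})=O(1/A)$. For large $A$, any learner thus errs at the fork with probability at least $\frac14$ for some $\theta$. Its regret is at least $u^{1+\alpha}/2$. ∎

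**Margin under every policy.** The instances for $p=2$ already satisfy the margin condition under every policy. In those for $p>2$, summing over the depth of entry shows that any policy gives the fork occupancy at most $(I+1)\gamma^I$. Replace $I$ by the smallest $I'\ge I$ with $(I'+1)\gamma^{I'}\le\gamma^I$. The margin condition then holds for every policy, and the hypotheses of Proposition 7 still hold. The lower bound shrinks by a factor $O(\log n)$.

## 8 Concluding Remarks

We have determined the minimax regret exponent of offline RL under single-policy margin and coverage with action overlap. Single-policy coverage has a polynomial cost, even with completeness, and that cost is set by the competition between discounting and overlap. At $\alpha=1$ and long horizons, no algorithm attains even $n^{-1/2}$ in the worst case.

We have not optimized constants or logarithmic factors, and our estimators enumerate $\mathcal F$. For complete classes of polynomial size, the exponent lies between the realizable and complete exponents found here, and we leave its exact value open.
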